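# Collusion Thresholds in Dynamic Mechanism Design with Interdependent Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an infinite horizon team selection problem with interdependent valuations, in which agents report their types before each allocation and their realized values after it. The efficient mechanisms of Mezzetti (2004) and of Nath, Zoeter, Narahari and Dance (2015) can be exploited by two agents who share their gains. We ask how large a coalition an efficient mechanism can withstand ex post.

Let $D$ be the size of the smallest coalition that can misstate the surplus without contradicting anything an outsider observes. For all bounded valuations and all Markov transitions, we give an efficient, individually rational mechanism that is strict in the second stage and withstands every coalition of size at most $D$. For generic affine valuations with $d$-dimensional types, $D=\lfloor m/(d+1)\rfloor+1$, where $m$ is the size of the smallest nonempty team that is ever efficient.

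In this generic case, no efficient stationary mechanism withstands coalitions of size $D+1$, provided that $m\ge3$, some team of size $m$ has a break-even point, and transitions do not depend on the allocation. For a single team with $m\ge4$, $d\ge2$ and autoregressive types of common persistence, the failure is complete. A mechanism that withstands all coalitions of size at most $D+1$, even a randomized and history-dependent one, yields no more expected welfare than ignoring the reports.

## 1 Introduction

Consider a hospital that assembles a team of outside specialists each week. What a specialist gains or loses from the job depends on the skill of her colleagues and on the difficulty of the cases. These quantities are privately known, and they drift over time. A planner who wants the right team can ask two questions in each round. Before the job she asks each agent for her type, and after it she asks what the job was worth.

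Nath, Zoeter, Narahari and Dance (2015) use this protocol in their mechanism MATRIX. Up to a pivot term, each agent is paid the values reported by the others. She is also charged a penalty if her own value report differs from the value predicted by the type reports. No agent gains by lying alone.

Members of a team, however, are well placed to make agreements. Two of them can inflate their value reports and thereby pay each other out of the planner's pocket. With private values there would be little hope of a remedy, because on rich domains efficiency is incompatible with resistance even to pairs. Interdependence changes the problem. A coalition's types leave traces in the values of agents outside it, and the second stage collects those traces. This leads to our question: *how large a coalition can an efficient two-stage mechanism withstand?*

### 1.1 Prior work

Mezzetti (2004) introduced value reports to escape the impossibility theorem of Jehiel and Moldovanu (2001). Nath and Zoeter (2013) made the second stage strict, and MATRIX combines this idea with the dynamic pivot mechanism of Bergemann and Välimäki (2010). He and Li (2016) and Liu (2018) give other efficient dynamic mechanisms for interdependent values. These papers concern individual deviations.

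For private values, Green and Laffont (1979), Schummer (2000), and Goldberg and Hartline (2005) show that ex-post resistance to side payments is very restrictive. The known escapes use other ingredients:

- Che and Kim (2006), Csóka (2021), and Csóka, Liu, Rodivilov and Teytelboym (2024) use priors and obtain guarantees in expectation.
- Mihalák, Penna and Widmayer (2015) restrict types to two values.
- Penna and Ventre (2009) give the designer a verification technology, and Vaccari (2026) checks reports against a market tally that detects small coalitions.

In our setting the guarantee is ex post, and the designer observes nothing herself. Every piece of evidence comes from an agent who might be in the coalition.

We borrow several ideas. A large fine for inconsistent reports is the "shoot-the-liar" device of Mezzetti (2007). Giving a deviator the whole surplus goes back to Groves (1973), and its dynamic form is the team mechanism of Athey and Segal (2013). Comparing a coalition with the same coalition plus one agent is Schummer's technique. Eliminating unknown functions by repeated differences follows Laffont and Maskin (1980) and Walker (1980). The deviation in Section 4 is the one behind dynamic envelope formulas (Pavan, Segal and Toikka, 2014).

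### 1.2 Contributions

We propose the mechanism **S**urplus s**H**aring with **A**udited **RE**ports (SHARE) and prove matching impossibility results. To our knowledge, the largest coalition that a two-stage mechanism can withstand has not been determined before.

| Valuations | Individual deviations, ex post | Coalitions with side payments, ex post |
|---|---|---|
| Private | VCG, dynamic pivot mechanism | Efficiency fails for pairs on rich domains |
| Interdependent, two stages | Mezzetti's mechanism, MATRIX | SHARE (this paper) |

- SHARE is efficient and withstands coalitions of size at most $D$, for arbitrary Markov transitions (Theorem 1). Detecting lies would give only $D-1$. The last step comes from giving each agent the fraction $1/D$ of the surplus.
- For stationary mechanisms and allocation-independent transitions, we prove that a coalition that can lie unnoticed must receive the entire surplus near a break-even point (Theorem 2).
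- In the same class, this gives a necessary and sufficient condition for a single team with affine valuations. It also gives the exact threshold $\lfloor m/(d+1)\rfloor+1$ for generic affine valuations, when $m\ge3$ and a smallest efficient team has a break-even point (Theorem 3).
- For a single team with generic affine valuations and autoregressive types of common persistence, randomization and history dependence do not move the threshold. With at least four agents and $d\ge2$, optimal welfare drops at the threshold from the first best to the no-information level (Theorem 4).

Section 2 gives the model. Section 3 presents the mechanism and its optimality among stationary mechanisms. Section 4 treats general mechanisms, and Section 5 concludes.

## 2 Background and Model

The agents are $N=\{1,\dots,n\}$ and the rounds are $t=0,1,\dots$. The type profile $\theta_t\in\Theta=\prod_i\Theta_i$ evolves by a Markov kernel $F(\cdot\mid a_t,\theta_t)$, where $a_t$ is the allocation. Transitions are *exogenous* if $F$ does not depend on $a_t$. All functions are assumed measurable.

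**Teams and valuations.** An allocation is a team $a\in A\subseteq2^N$, where $A$ contains the idle allocation $\emptyset$. The subset allocation domain of Nath et al. is $A=2^N$. As in their paper, valuations are *peer influenced*: $v_i(a,\theta)$ depends only on the types of the members of $a$, and it is zero if $i\notin a$. We assume $|v_i|<M$. The *surplus* is
$$w(a,\theta)=\sum_i v_i(a,\theta).$$
For utilities, shares and constants, a subscript $C\subseteq N$ denotes the sum over $C$.

**Efficiency.** Utilities are quasi-linear and are discounted by $\delta\in(0,1)$. Let $W(\theta)$ be the largest expected discounted surplus from $\theta$. An allocation is *efficient at* $\theta$ if it attains the maximum in
$$W(\theta)=\max_{a\in A}\Big\{w(a,\theta)+\delta\int W\,dF(\cdot\mid a,\theta)\Big\}.$$
Fix an efficient policy $a^*(\cdot)$. Let $A^*$ be the set of nonempty teams that are efficient at some profile, and let $m$ be the smallest size of such a team. To exclude a trivial case, we assume that $w(a,\cdot)$ is nonconstant for some $a\in A^*$.

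**Mechanisms.** In each round the agents privately report types $\hat\theta$, and the mechanism selects a team. The agents then observe their values and report $\hat v\in[-M,M]^n$, and agent $i$ receives a payment $p_i$. A general mechanism may randomize and may use the history of reports and allocations. Its payments are uniformly bounded.

A mechanism is *stationary* if it is deterministic and ignores the history. This is the class studied by Nath et al. It is *efficient* if it always selects an allocation that is efficient at $\hat\theta$.

**Definition 1 ($k$-collusion-proofness, $k$-CP).** Let $1\le k\le n$. A mechanism is *$k$-CP* if the following holds after every history, at every current type profile, and for every coalition $C$ with $|C|\le k$. When the agents outside $C$ are truthful, no joint reporting strategy gives the members of $C$ a larger total expected discounted utility than truthful reporting.

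The coalition may deviate in both stages of every round, and it may know all past and present types. For $k=1$ the definition is within-period ex-post incentive compatibility.

**Lies that outsiders cannot see.** Two profiles $\theta,\theta'$ *agree outside $C$ under $a$* if
$$\theta_j=\theta'_j\quad\text{and}\quad v_j(a,\theta)=v_j(a,\theta')\qquad\text{for all }j\notin C.\tag{1}$$

**Definition 2 (Opaque coalition, distance).** A coalition $C$ is *opaque* if, for some $a\in A^*$, two profiles that agree outside $C$ under $a$ have $w(a,\theta)\ne w(a,\theta')$. The *distance* $D$ is the smallest size of an opaque coalition.

Supersets of opaque coalitions are opaque, and $1\le D\le n$.

**Definition 3 (Admissible shares).** A vector $\alpha\in[0,1]^n$ is *$k$-admissible* if $\alpha_C=1$ for every opaque $C$ with $|C|\le k$.

**Lemma 1.** *A $k$-admissible vector exists if and only if $k\le D$ or the opaque coalitions of size at most $k$ have a common member.*

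*Proof.* If $k\le D$, take $\alpha_i=1/D$ for all $i$. If there is a common member, give her share one and everyone else share zero.

Conversely, let $\alpha$ be $k$-admissible with $k>D$, and let $B$ be opaque with $|B|=D$. For $j\notin B$, both $B$ and $B\cup\{j\}$ have total share one, so $\alpha_j=0$. Hence $\alpha_N=1$. Every opaque coalition of size at most $k$ therefore contains the support of $\alpha$, which is nonempty. ∎

**Affine valuations.** Whenever valuations are called affine or $C^1$, each $\Theta_i$ is an open, bounded, convex subset of $\mathbb R^d$. In the affine case, let $\ell_i^a$ be the linear part of $v_i(a,\cdot)$, and put $\ell^a=\sum_i\ell^a_i$. Then (1) says that $\theta'-\theta$ lies in
$$K^a_C=\{e\in(\mathbb R^d)^n:\ e_j=0\text{ and }\ell^a_j(e)=0\text{ for all }j\notin C\}.$$

**Definition 4 (Generic valuations).** Affine valuations are *generic* if, for each nonempty $a\in A$, the surplus $w(a,\cdot)$ depends on the type of every member, and the following hold for each nonempty $C\subseteq a$ on the space of vectors $e$ supported on $C$.

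- If $(d+1)|C|\le|a|$, the map $e\mapsto(\ell^a_j(e))_{j\in a\setminus C}$ is injective.
- If $(d+1)|C|>|a|$, the map $e\mapsto\big(\ell^a(e),(\ell^a_j(e))_{j\in a\setminus C}\big)$ is surjective.

Each condition asks a matrix with freely chosen entries to have maximal rank. Genericity thus fails only on a proper algebraic subset of the coefficients.

**Lemma 2.** *For affine valuations, $C$ is opaque if and only if there are $a\in A^*$ and $u\in K^a_C$ with $\ell^a(u)=1$. For generic valuations, such a $u$ exists for a given $a$ if and only if $(d+1)|C\cap a|>|a|$. Consequently, for generic valuations,*
$$D=\Big\lfloor\frac m{d+1}\Big\rfloor+1.$$

*Proof.* Since $\Theta$ is open, a small multiple of any vector is a difference of two profiles. This gives the first claim. By peer influence, only the coordinates in $C\cap a$ and the constraints for $j\in a\setminus C$ matter. In the injective case these coordinates vanish, so $\ell^a(u)=0$. In the surjective case, take a preimage of $(1,0,\dots,0)$. ∎

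The formula has a coding interpretation. The records $(\theta_j,v_j(a,\theta))_{j\in a}$ of a team of size $m$ form a code of dimension $md$, with $m$ symbols of dimension $d+1$. Lemma 2 gives the Singleton bound for these parameters. Measuring distance only between codewords with different surplus parallels the function-correcting codes of Lenz et al. (2023).

## 3 The SHARE Mechanism

**Mechanism 1 (SHARE).** Fix shares $\alpha\in[0,1]^n$ and a fine $G>2(n+1)M$. In each round:

1. Collect the type reports and select $a=a^*(\hat\theta)$.
2. Collect the value reports and compute the residuals $r_j=\hat v_j-v_j(a,\hat\theta)$.
3. Pay agent $i$
$$p_i=\alpha_i\,w(a,\hat\theta)-v_i(a,\hat\theta)-g(r),\qquad g(r)=G\cdot\mathbf 1\{r\ne0\}.\tag{2}$$

The residuals are those that MATRIX penalizes. Here they are the only use made of the value reports, and every agent answers for all of them.

**Example.** Let $n=3$, $A=\{\emptyset,N\}$ and $\Theta_i=(-1,1)$, with exogenous transitions. Let $v_i(N,\theta)=\theta_i+\theta_{i+1}$, with indices modulo 3.

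A lie by agent $i$ alone is exposed by the value of agent $i-1$. Agents 1 and 2 together can misstate $\theta_2$, because agent 3 learns only $\theta_3$ and $\theta_1$. So every pair is opaque and $D=2$.

With shares $1/2$, SHARE pays agent $i$ the amount $\hat\theta_{i-1}$ when the team works and the reports are consistent. Whatever agents 1 and 2 say about $\theta_2$, they then receive
$$(\theta_1+\theta_2)+(\theta_2+\theta_3)+\theta_3+\theta_1=w(N,\theta).$$
Their lie cannot be detected, but it can only lead to a worse decision for them.

### 3.1 Efficiency and collusion-proofness

**Theorem 1.** *For any bounded valuations and any Markov transitions, SHARE with $k$-admissible shares is efficient and $k$-CP. In particular, the shares $\alpha_i=1/D$ make it $D$-CP. After truthful type reports, any false value report strictly lowers the utility of every agent.*

*Proof.* Efficiency holds by construction. Fix $C$ with $|C|\le k$. Consider any round in which the outsiders are truthful, with true profile $\theta$, reports $(\hat\theta,\hat v)$ and team $a$. Put $\Delta=w(a,\theta)-w(a,\hat\theta)$. The coalition's utility in this round is $\alpha_Cw(a,\theta)+E$, where
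$$E=\sum_{i\in C}\big[v_i(a,\theta)-v_i(a,\hat\theta)-\alpha_i\Delta-g(r)\big].\tag{3}$$
For an outsider $j$ we have $r_j=v_j(a,\theta)-v_j(a,\hat\theta)$. Therefore also
$$E=(1-\alpha_C)\Delta-\sum_{j\notin C}r_j-|C|\,g(r).\tag{4}$$

We claim that $E\le0$. If some outsider has $r_j\neq0$, each bracket in (3) is at most $2M+2nM-G<0$. Otherwise $\theta$ and $\hat\theta$ agree outside $C$ under $a$. Then either $\Delta=0$, or $C$ is opaque and $\alpha_C=1$. In both cases (4) gives $E=-|C|g(r)\le0$.

Any joint strategy therefore earns at most
$$\alpha_C\,\mathbb E\sum_{t\ge0}\delta^tw(a_t,\theta_t)\le\alpha_CW(\theta_0),$$
because it induces a non-anticipating allocation policy and $\alpha_C\ge0$. Truthful reporting earns exactly $\alpha_CW(\theta_0)$. By stationarity, the same argument applies after every history.

Finally, after truthful type reports, a false value report triggers the fine and changes nothing else. ∎

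**SHARE and subgame perfection.** Like MATRIX, SHARE keeps the type reports private. An honest agent who saw false type reports would prefer to confirm them. Alternatively, one can fine agent $i$ only when $r_j\ne0$ for some $j\ne i$. The proof of $k$-CP is unchanged. An agent's value report then has no effect on her own utility, so reporting it truthfully is weakly optimal in every subgame, as in Mezzetti's mechanism.

**A continuous fine.** For affine valuations the fine need not jump. If $C$ is not opaque and $a\in A^*$, then $\ell^a$ vanishes on $K^a_C$. On vectors supported on $C$, it is therefore a linear combination of the $\ell_j^a$ with $j\notin C$. Hence $|\Delta|\le\kappa\|r\|_1$, with one constant $\kappa$ for all such $C$ and $a$. Since $|1-\alpha_C|\le|C|$, equation (4) shows that Theorem 1 holds with $g(r)=(\kappa+1)\|r\|_1$.

This version tolerates errors in the model. Suppose each realized value differs from $v_i(a,\theta)$ by at most $\eta$. This changes a member's round utility by at most $(1+n(\kappa+1))\eta$, both under a deviation and under truthful play. No coalition of size at most $k$ then gains more than $2k(1+n(\kappa+1))\eta/(1-\delta)$.

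### 3.2 Why MATRIX would not work in this setting

Let $W_{-i}$ be the optimal welfare without agent $i$. MATRIX pays
$$\sum_{j\ne i}\hat v_j+\delta\,\mathbb E\big[W_{-i}(\theta_{-i,t+1})\mid a^*(\hat\theta),\hat\theta\big]-W_{-i}(\hat\theta_{-i})-r_i^2 .$$
If two agents both overstate their values by a small $x>0$, they gain $2x-2x^2>0$ together.

A harsher penalty does not repair this. Take $A=\{\emptyset,N\}$ with exogenous transitions, so that $W_{-i}=0$, and take a profile with positive surplus. Let agent $i$ misreport her type slightly, and let agents $i$ and $j$ both report their predicted values. Neither is penalized, and their total payment changes by
$$(v_i+v_j)(N,\hat\theta)-(v_i+v_j)(N,\theta).$$
For $C^1$ valuations this can be made positive whenever $v_i+v_j$ has a nonzero derivative in $\theta_i$.

### 3.3 Individual rationality, budget and computation

Under truthful play, agent $i$ obtains $\alpha_iW(\theta)$. This is nonnegative because permanent idleness is feasible. So SHARE is within-period ex-post individually rational.

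The truthful payments in a round sum to $(\alpha_N-1)w(a,\theta)$. There are three cases.

- If $k<D$, every share vector is admissible. The shares $1/n$ balance the budget on the equilibrium path, and the shares $0$ extract the whole surplus.
- If $k=D$, the shares $1/D$ require the expected discounted subsidy $(n/D-1)W(\theta)$.
- If one agent belongs to every opaque coalition, giving her share one makes SHARE $n$-CP and balanced on the path. She is a residual claimant in the sense of Alchian and Demsetz (1972).

For an instance of the last case, let $A=\{\emptyset,N\}$. Let a task owner have value $v_1=\theta_1+2\sum_{j>1}\theta_j$, and let each worker $j>1$ have value $-\theta_j$. The owner alone is opaque, so $D=1$. But $w=(\theta_1+v_1)/2$, so no coalition without her is opaque. SHARE then withstands every coalition.

Given the shares, SHARE requires the solution of one Markov decision problem. MATRIX requires $n+1$.

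### 3.4 Optimality among stationary mechanisms

A profile $\theta^\circ$ is a *break-even point* of a nonempty team $a$ if
$$w(a,\theta^\circ)=0>w(b,\theta^\circ)\qquad\text{for all }b\in A\setminus\{\emptyset,a\}.$$
A coalition $C\subseteq a$ is *locally opaque* at $\theta^\circ$ if there is a continuous map $\psi(\theta,s)\in\Theta$, defined near $(\theta^\circ,0)$, such that:

- $\psi(\theta^\circ,0)=\theta^\circ$;
- $\psi(\theta,s)$ and $\theta$ agree outside $C$ under $a$;
- $w(a,\psi(\theta,s))=s$.

For affine valuations, any $u\in K^a_C$ with $\ell^a(u)=1$ gives such a map, namely $\psi(\theta,s)=\theta+(s-w(a,\theta))u$.

For a stationary mechanism, let $V_i(\theta)$ be the utility of agent $i$ in one round of truthful play at $\theta$.

**Theorem 2.** *Let transitions be exogenous and valuations $C^1$. Let $\theta^\circ$ be a break-even point of $a$ with $\nabla w(a,\theta^\circ)\ne0$. For every efficient stationary $k$-CP mechanism with $k\ge2$, there are constants $c_i$ such that the following hold for all $\theta$ near $\theta^\circ$.*

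1. *If $w(a,\theta)<0$, then $V_i(\theta)=c_i$ for every $i$.*
2. *If $w(a,\theta)>0$, then $V_C(\theta)=c_C+w(a,\theta)$ for every locally opaque $C$ with $|C|\le k$.*
3. *If $\nabla_{\theta_i}w(a,\theta^\circ)\ne0$, then $V_i(\theta)\ge c_i$.*

*Proof.* Write $w=w(a,\cdot)$. Choose an open neighborhood $O$ of $\theta^\circ$ on which all other nonempty teams have negative surplus, and such that $O^-=O\cap\{w<0\}$ is connected. This is possible because $\nabla w(\theta^\circ)\neq0$.

With exogenous transitions, an efficient allocation maximizes the current surplus. So on $O$ the mechanism selects $a$ where $w>0$ and $\emptyset$ where $w<0$. Moreover, current reports have no effect on later rounds.

Let $|C|\le k$, and let $\theta,\theta'\in O$ differ only in the types of $C$. At the true profile $\theta$, the coalition can send the type and value reports that would be truthful at $\theta'$. If $\theta'\in O^-$, no team is selected and all values are zero, so
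$$V_C(\theta)\ge V_C(\theta').\tag{5}$$
Suppose instead that $w(\theta')>0$ and that the profiles agree outside $C$ under $a$. Then the mechanism again receives exactly the truthful reports for $\theta'$. The coalition's true values differ from its reported values by $w(\theta)-w(\theta')$ in total, so
$$V_C(\theta)\ge V_C(\theta')+w(\theta)-w(\theta').\tag{6}$$

*Part 1.* Let $\theta,\theta'\in O^-$ differ only in the type of $j$. Apply (5) in both directions, first to $\{j\}$ and then to $\{i,j\}$. This gives $V_i(\theta)=V_i(\theta')$ for every $i$. Changing one type at a time shows that $V_i$ is locally constant on $O^-$. Since $O^-$ is connected, $V_i$ equals a constant $c_i$ there.

*Part 2.* For $\theta$ near $\theta^\circ$ and all small $\varepsilon>0$, the profiles $\theta^\pm=\psi(\theta,\pm\varepsilon)$ lie in $O$. The profiles $\theta,\theta^+,\theta^-$ agree pairwise outside $C$ under $a$. Using (6) with true profile $\theta^-$ and report $\theta$,
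$$c_C=V_C(\theta^-)\ge V_C(\theta)-\varepsilon-w(\theta).$$
Using (6) with true profile $\theta$ and report $\theta^+$, and then (5) with true profile $\theta^+$ and report $\theta^-$,
$$V_C(\theta)\ge V_C(\theta^+)+w(\theta)-\varepsilon\ge c_C+w(\theta)-\varepsilon.$$
Letting $\varepsilon\to0$ proves the claim.

*Part 3.* Choose $e$ supported on $\{i\}$ with $\theta^\circ+e\in O^-$. Then $\theta+e\in O^-$ for all $\theta$ near $\theta^\circ$, and (5) applies to $C=\{i\}$. ∎

No continuity of the payments was assumed. The theorem shows that a mechanism in this class must, near a break-even point, divide the surplus according to the share equations of Definition 3.

**Theorem 3.** *Let transitions be exogenous and valuations affine.*

**(a)** *Suppose that $A=\{\emptyset,N\}$, and that $w(N,\cdot)$ takes both signs and depends on every agent's type. An efficient stationary $k$-CP mechanism exists if and only if $k\le D$ or the opaque coalitions of size at most $k$ have a common member.*

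**(b)** *Let $A$ be arbitrary. Suppose that valuations are generic, that $m\ge3$, and that some team $a$ of size $m$ has a break-even point $\theta^\circ$. An efficient stationary $k$-CP mechanism exists if and only if*
$$k\le D=\Big\lfloor\frac m{d+1}\Big\rfloor+1.$$
*If $k=D\ge2$, every such mechanism satisfies $V_i(\theta)=c_i+\max\{0,w(a,\theta)\}/D$ for all $i\in a$ and all $\theta$ near $\theta^\circ$ with $w(a,\theta)\ne0$.*

*Proof.* In both parts, existence follows from Lemma 1 and Theorem 1, and the value of $D$ in (b) is given by Lemma 2. For necessity we may assume $k\ge2$, since $D\ge1$. In (a), put $a=N$ and take any zero of $w(N,\cdot)$ as $\theta^\circ$.

Fix $\theta$ near $\theta^\circ$ with $w(a,\theta)>0$, and define
$$\alpha_i=\frac{V_i(\theta)-c_i}{w(a,\theta)}.$$
By Theorem 2, $\alpha_C=1$ for every locally opaque $C$ with $|C|\le k$.

(a) Every opaque coalition is locally opaque by Lemma 2, and $\alpha\ge0$ by part 3 of Theorem 2. An agent with $\alpha_i>1$ belongs to no opaque coalition of size at most $k$, so we may lower her share to one. The resulting vector is $k$-admissible, and Lemma 1 applies.

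(b) By Lemma 2, every subset of $a$ with at least $D$ members is locally opaque. Also $D\le\lfloor m/2\rfloor+1\le m-1$.

Suppose $k>D$, and take $S\subseteq a$ with $|S|=D+1$. For each $j\in S$ we have $\alpha_S=\alpha_{S\setminus\{j\}}=1$, so $\alpha_j=0$. This contradicts $\alpha_S=1$.

Now suppose $k=D$. All $D$-subsets of $a$ have total share one. Since $D<m$, any two members of $a$ can be exchanged in some such subset. Their shares are therefore equal, and each is $1/D$. ∎

The break-even assumption in (b) holds automatically if all teams in $A^*$ have the same size, and idleness is uniquely efficient at some profile and inefficient at another. In that case the polyhedron on which every team has nonpositive surplus has a facet that meets $\Theta$. By genericity, distinct teams have distinct zero-surplus hyperplanes. So almost every point of this facet in $\Theta$ is a break-even point.

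Part (b) also settles the budget question when $a=N$ and $D\ge2$. On the working side of $\theta^\circ$, the payments of any efficient stationary $D$-CP mechanism sum to $c_N+(n/D-1)w(N,\theta)$, which is not constant. If the budget must balance in every round on the path, the threshold is therefore exactly $D-1$.

Exact linearity is not needed in (b). Suppose the valuations are $C^1$, with derivatives uniformly close enough to those of generic affine valuations, and that the other hypotheses hold. The value maps corresponding to the injective maps of Definition 4 remain injective, because the type spaces are convex. In the surjective case, the map
$$\theta\mapsto\big((\theta_j)_{j\notin C},\,(v_j(a,\theta))_{j\in a\setminus C},\,w(a,\theta)\big)$$
is a submersion, and a local section through $\theta^\circ$ supplies $\psi$. The value of $D$ and the proof are unchanged.

## 4 A General Result: Randomization and History Dependence

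When types persist, today's reports can be tested against tomorrow's. One might hope that such tests, or a small sacrifice of efficiency, would protect against larger coalitions. We rule this out in a standard model of persistence.

In this section $A=\{\emptyset,N\}$, $n\ge3$, and valuations are generic and affine. Thus $D=\lfloor n/(d+1)\rfloor+1\le n-1$. We drop the team from the notation $w$, $\ell$, $\ell_j$ and $K_C$. Types follow
$$\theta_{t+1}=\rho\,\theta_t+\varepsilon_{t+1},\qquad 0\le\rho\le1.$$
The shocks are i.i.d. over time, independent of $\theta_0$, and satisfy $\rho\Theta+\varepsilon_t\subseteq\Theta$. This includes serially independent types and constant types.

**Theorem 4.** *In this model, consider any $(D+1)$-CP mechanism, possibly randomized and history dependent.*

**(a)** *If $w$ takes both signs, the mechanism is not efficient.*

**(b)** *Suppose $2D\le n$, which holds whenever $d\ge2$ and $n\ge4$. Then for every distribution of $\theta_0$, the expected discounted surplus under truthful play is at most*
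$$\sum_{t\ge0}\delta^t\max\{0,\mathbb E\,w(\theta_t)\}.$$

The bound in (b) is attained by a fixed schedule with no payments. For $k\le D$, SHARE attains the first best, $\sum_t\delta^t\,\mathbb E\max\{0,w(\theta_t)\}$. So when $2D\le n$, the two theorems determine the optimal welfare of $k$-CP mechanisms for every $k$.

*Proof.* Fix a history, and count rounds from the current one. Let $U_i(\theta)$ be the expected discounted utility of agent $i$ under truthful play from the current profile $\theta$. Let $x_t=\mathbf 1\{a_t=N\}$. With the convention $0^0=1$, define under truthful play
$$y(\theta)=\mathbb E\Big[\sum_{t\ge0}(\delta\rho)^tx_t\ \Big|\ \theta_0=\theta\Big].$$

*Step 1: a lie that can be kept up forever.* Let $|C|\le D+1$, and let $\theta,\theta'\in\Theta$ satisfy $e=\theta'-\theta\in K_C$. Starting from $\theta$, let each member $i$ add $\rho^te_i$ to her type report in round $t$, and add $x_t\rho^t\ell_i(e)$ to her value report.

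The path $\theta_t+\rho^te$ is the path from $\theta'$ with the same shocks. The outsiders' types and values are the same on both paths. So reports, allocations and payments have the same joint law as under truthful play from $\theta'$. The coalition's true value in round $t$ is its reported value minus $x_t\rho^t\ell(e)$. Hence
$$U_C(\theta)\ge U_C(\theta')+y(\theta')\big(w(\theta)-w(\theta')\big)\qquad\text{whenever }\theta'-\theta\in K_C.\tag{7}$$

For $u\in K_C$, this says that $s\mapsto U_C(\theta+su)$ is convex with subgradient $\ell(u)\,y(\theta+su)$. Therefore, whenever both endpoints lie in $\Theta$,
$$U_C(\theta+u)-U_C(\theta)=\ell(u)\int_0^1y(\theta+su)\,ds.\tag{8}$$
If $|C|=D$ and $j\notin C$, then $K_C\subseteq K_{C\cup\{j\}}$. Subtracting the two instances of (8) gives
$$U_j(\theta+u)=U_j(\theta)\qquad\text{for }|C|=D,\ j\notin C,\ u\in K_C.\tag{9}$$

*Step 2: $y$ is a polynomial on each fiber.* Fix $S$ with $|S|=D+1$ and a fiber $\Phi=(\theta+K_S)\cap\Theta$. The fiber is convex and relatively open, and $w(\Phi)$ is an open interval.

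By (7), points of $\Phi$ with equal surplus have equal $U_S$. So $U_S=X(w)$ on $\Phi$ for some function $X$. Again by (7), $X$ is convex, and $y(\theta')$ is a subgradient of $X$ at $w(\theta')$.

For each $j\in S$, Lemma 2 gives $u_j\in K_{S\setminus\{j\}}\subseteq K_S$ with $\ell(u_j)=1$. Write $T_uf(\theta)=f(\theta+u)-f(\theta)$. These operators commute, and $T_{hu_j}U_j=0$ by (9). Thus, near any point of $\Phi$ and for all small $h$,
$$\Big(\prod_{j\in S}T_{hu_j}\Big)U_S=0 .$$
Since $\ell(u_j)=1$, this says that the $(D+1)$-st difference of $X$ with step $h$ vanishes locally.

A continuous function with this property is a polynomial of degree at most $D$. To see this, mollify it, divide the difference by $h^{D+1}$, and let $h\to0$. Each mollification is locally such a polynomial, and so is their locally uniform limit. Local polynomials on an interval agree with a single polynomial.

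Hence $X$ is differentiable, and
$$y=X'(w)\quad\text{on }\Phi.\tag{10}$$

*Step 3: proof of (a).* Suppose the mechanism is efficient. Choose $\theta^\circ$ with $w(\theta^\circ)=0$, and put $\theta^\pm=\theta^\circ\pm hu_j$ for small $h>0$. In round zero the team works at $\theta^+$ and is idle at $\theta^-$.

If $\rho>0$, then under common shocks the path from $\theta^+$ has strictly larger surplus in every round. So the team is at least as likely to work in each later round. If $\rho=0$, later rounds do not enter $y$. In either case $y(\theta^+)-y(\theta^-)\ge1$ for all small $h$. This contradicts the continuity given by (10).

*Step 4: if $2D\le n$, then $y$ is constant.* Choose disjoint coalitions $B,B'$ of size $D$. By (10), $y$ is invariant under translations in $K_S\cap\ker\ell$, for every $S$ of size $D+1$. We show that these subspaces span $\ker\ell$.

Let $e\in\ker\ell$. For each $j\notin B$, the surjectivity condition for $B$ provides a vector $f^j$, supported on $B\cup\{j\}$, with
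$$f^j_j=e_j,\qquad \ell_j(f^j)=\ell_j(e),\qquad \ell(f^j)=0,\qquad \ell_i(f^j)=0\ \text{ for }i\notin B\cup\{j\}.$$
Then $f^j\in K_{B\cup\{j\}}\cap\ker\ell$ and $e-\sum_{j\notin B}f^j\in K_B\cap\ker\ell$. This proves the spanning claim.

It follows that $y$ is locally constant on each level set of $w$. These sets are convex, so $y=Y(w)$ on $\Theta$ for some function $Y$.

Now take $u\in K_B$ and $u'\in K_{B'}$ with $\ell(u)=\ell(u')=1$. Every member of $B$ is outside $B'$, so $U_B$ is invariant along $u'$ by (9). By (8) and (10), the derivative of $U_B$ along $u$ is $y$. Hence $y$ is also invariant along $u'$. Since $\ell(u')=1$, the function $Y$ is locally constant on the interval $w(\Theta)$, and so it is constant.

*Step 5: proof of (b).* Return to calendar time, and let $H_s$ be the history before round $s$. Step 4 applies after every history. So, under truthful play,
$$y_s=\mathbb E\Big[\sum_{t\ge s}(\delta\rho)^{t-s}x_t\ \Big|\ H_s,\theta_s\Big]$$
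is a function of $H_s$ alone.

Put $\xi_0=w(\theta_0)-\mathbb Ew(\theta_0)$, and put $\xi_s=\ell(\varepsilon_s)-\mathbb E\ell(\varepsilon_s)$ for $s\ge1$. Each $\xi_s$ has mean zero, is independent of $H_s$, and is determined by $(H_s,\theta_s)$. Moreover,
$$w(\theta_t)=\mathbb Ew(\theta_t)+\sum_{s\le t}\rho^{t-s}\xi_s.$$
The $\xi_s$ are uniformly bounded, so we may exchange the order of summation:
$$\mathbb E\sum_t\delta^tx_tw(\theta_t)=\sum_t\delta^t\,\mathbb E[x_t]\,\mathbb E[w(\theta_t)]+\sum_s\delta^s\,\mathbb E[\xi_sy_s].$$
Every term of the last sum is zero by independence. Since $0\le\mathbb E[x_t]\le1$, the bound follows. ∎

The deviations in this proof require no knowledge of the outsiders' types. Each member only adds an agreed, decaying offset to what she observes.

## 5 Conclusions and Future Work

The second stage was introduced to cope with interdependent valuations. Used as an audit, it also turns interdependence into a defence against collusion. Coalitions smaller than the distance $D$ cannot misstate the surplus unnoticed. Coalitions of size $D$ may be able to, but they can be given the whole surplus. In the generic affine environments of Theorems 3(b) and 4, no efficient mechanism of the class considered there withstands one more colluder.

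Theorem 1 holds for all Markov transitions, whereas our converses assume exogenous ones. For general mechanisms they also assume a single team and a common persistence parameter. We do not know whether history-dependent mechanisms can exceed the threshold when types decay at different rates, since the lie in Step 1 then need not stay invisible. We have also not determined the best welfare beyond the threshold when $2D>n$, which includes the case of scalar types.

## References

Alchian, A. and H. Demsetz (1972). Production, information costs, and economic organization. *American Economic Review* 62.

Athey, S. and I. Segal (2013). An efficient dynamic mechanism. *Econometrica* 81.

Bergemann, D. and J. Välimäki (2010). The dynamic pivot mechanism. *Econometrica* 78.

Che, Y.-K. and J. Kim (2006). Robustly collusion-proof implementation. *Econometrica* 74.

Csóka, E. (2021). A robust efficient dynamic mechanism. arXiv:2110.15219.

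Csóka, E., H. Liu, A. Rodivilov and A. Teytelboym (2024). A collusion-proof efficient dynamic mechanism. Working paper. See also Csóka's survey, arXiv:2608.28722.

Goldberg, A. and J. Hartline (2005). Collusion-resistant mechanisms for single-parameter agents. *SODA*.

Green, J. and J.-J. Laffont (1979). On coalition incentive compatibility. *Review of Economic Studies* 46.

Groves, T. (1973). Incentives in teams. *Econometrica* 41.

He, W. and J. Li (2016). Efficient dynamic mechanisms with interdependent valuations. *Games and Economic Behavior* 97.

Jehiel, P. and B. Moldovanu (2001). Efficient design with interdependent valuations. *Econometrica* 69.

Laffont, J.-J. and E. Maskin (1980). A differential approach to dominant strategy mechanisms. *Econometrica* 48.

Lenz, A., R. Bitar, A. Wachter-Zeh and E. Yaakobi (2023). Function-correcting codes. *IEEE Transactions on Information Theory* 69.

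Liu, H. (2018). Efficient dynamic mechanisms in environments with interdependent valuations: the role of contingent transfers. *Theoretical Economics* 13.

Mezzetti, C. (2004). Mechanism design with interdependent valuations: efficiency. *Econometrica* 72.

Mezzetti, C. (2007). Mechanism design with interdependent valuations: surplus extraction. *Economic Theory* 31.

Mihalák, M., P. Penna and P. Widmayer (2015). Bribeproof mechanisms for two-values domains. arXiv:1512.04277.

Nath, S. and O. Zoeter (2013). A strict ex-post incentive compatible mechanism for interdependent valuations. *Economics Letters* 121.

Nath, S., O. Zoeter, Y. Narahari and C. R. Dance (2015). Dynamic mechanism design with interdependent valuations. arXiv:1506.07631.

Pavan, A., I. Segal and J. Toikka (2014). Dynamic mechanism design: a Myersonian approach. *Econometrica* 82.

Penna, P. and C. Ventre (2009). Optimal collusion-resistant mechanisms with verification. *ACM Conference on Electronic Commerce*.

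Schummer, J. (2000). Manipulation through bribes. *Journal of Economic Theory* 91.

Vaccari, F. (2026). Market tallies: minimal information for efficient trade. arXiv:2607.19140.

Walker, M. (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48.
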